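\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\re}{Re}
\newcommand{\D}{\mathbb{D}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Sn}{\mathbb{S}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tn}[1]{\|#1\|_{\mathbb{T}}}

\title{Limits of Angular Accuracy in Matrix Completion\\ with Sparse Arrays and Multiple Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the worst-case angular error of sparse array interpolation by low-rank Toeplitz completion, given one noisy snapshot from $P$ sensors at signal-to-noise ratio $\rho$. For one source and $\rho\geq25/P$, Rajam\"aki et al.\ bounded this error by $1.2/P$ for the uniform array and by $8/P^2$ for the nested array. We determine the single-source error exactly, and show that the nested array attains order $1/P^2$ down to the sharp threshold $P\rho=16/3$. We then allow $K$ positive sources, with no separation condition. For $K\geq 2$ the nested array falls back to order $1/P$. In contrast, for large $P\rho$ and $P\gg\log(P\rho)$, the best array has error $(P\rho)^{-\Theta(P/K)}$. The exponent is asymptotically $P/(4K-2)$ for $K\leq3$, and is within a factor $e$ of this value for every $K$.
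\end{abstract}

\section{Introduction}

A sparse array covers a large aperture with few sensors. When only one snapshot is available, the missing measurements can be filled in by low-rank matrix completion, and the source angles read from the completed matrix \cite{sarangi}. Rajam\"aki, H\"uc\"umeno\u{g}lu, Sarangi and Pal \cite{source} related the angular error of this method to the beampattern of the physical array. Their main theorem concerns one positive source at signal-to-noise ratio (SNR) $\rho\geq 25/P$. It bounds the error by $1.2/P$ for the uniform linear array (ULA) and by $8/P^2$ for the nested array \cite{pal}. They left the case of several sources open.

Several lines of work bear on that case. Noiseless ambiguities of sparse arrays have been characterized algebraically \cite{pesavento}, and stable completion from random samples is known under incoherence assumptions \cite{li}. For a contiguous aperture, the resolution of $K$ sources improves as $\rho^{-1/(4K-2)}$ \cite{demanet,batenkov}. For sources on a grid of size $N$, the restricted isometry bound of \cite{haviv} asks for $O(K\log^2K\log N)$ random sensors. This permits a grid that is exponentially fine in $P$, but at a rate that does not grow with the SNR. The discrete Tur\'an--Nazarov inequality of \cite{friedland} needs neither a grid nor separation, but over the full field of view it requires a number of samples proportional to the aperture. For \emph{one} source, an SNR exponent proportional to $P$ is familiar from analog codes built from curves on tori \cite{vaishampayan,campello}, and we do not claim that phenomenon as new.

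Our main result, Theorem~\ref{thm:main}, bounds from both sides the least worst-case error $\Delta_\star^{(K)}$ that a $P$-sensor array can achieve with $K$ arbitrarily placed sources. For fixed $K$, as $P\rho\to\infty$ and $P/\log(P\rho)\to\infty$,
\[
(P\rho)^{-(1+o(1))\frac{P}{4K-2}}\leq\Delta_\star^{(K)}\leq (P\rho)^{-(1-o(1))\frac{P}{e(4K-2)}},
\]
and the factor $e$ can be removed for $K\leq3$. The error is therefore exponentially small in $P$ when $\rho$ is a large multiple of $1/P$, and is $P^{-\Theta(P/K)}$ at fixed SNR. We also settle the scaling in $P$ for the two arrays of \cite{source}. Theorem~\ref{thm:one} gives the exact single-source error, and improves both the hypothesis and the constants of their theorem. Theorem~\ref{thm:nested} extends it to $K\geq2$ sources, where both arrays turn out to have error of order $1/P$.

The main tool is a sampling inequality for sums of exponentials. As in Nazarov's work \cite{nazarov}, we remove terms by differentiation and control logarithmic derivatives. We also sort frequency vectors by their integer relations, as is standard in quantitative equidistribution \cite{green}; a similar count by dimension is used for random linear codes \cite{mosheiff}. The new observation links these two ideas. A configuration with $r$ free frequencies costs $r\log N$ in a union bound, but one directional derivative then removes $r$ of its terms at once.

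\emph{Notation:} We write $\chi(u)\triangleq e^{j2\pi u}$ and $\U_N\triangleq\{0,\ldots,N-1\}$, and $\tn{u}$ for the distance from $u$ to $\Z$. An \emph{$s$-term sum} is a function $f_{\bm c,\bm u}(d)\triangleq\sum_{i=1}^s c_i\chi(du_i)$ with complex coefficients $c_i$ and real frequencies $u_i$, not necessarily distinct. We set $\|f\|_N\triangleq\max_{d\in\U_N}|f(d)|$ and $\rms_\D(f)\triangleq(|\D|^{-1}\sum_{d\in\D}|f(d)|^2)^{1/2}$. The matrix $\mathcal T(\bm t)$ is Hermitian Toeplitz with first column $\bm t$. Logarithms are natural.

\section{Signal model}

Let $\D=\{0=d_1<\cdots<d_P\}\subset\Z$ list the sensor positions in half wavelengths. The ULA is $\U_P$. For $P=2M$, the nested array is $\Sn\triangleq\U_M\cup((M+1)\U_M+M)$. Fix $K<P$ and $\alpha,\epsilon>0$. A \emph{scene} consists of between $1$ and $K$ sources, with angles $\theta_k\in[-\frac\pi2,\frac\pi2)$ and amplitudes $\alpha_k\geq\alpha$. We observe
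\[
\bm y=\sum_k\alpha_k\bm a_\D(\theta_k)+\bm n,\qquad [\bm a_\D(\theta)]_i=e^{j\pi d_i\sin\theta},\qquad\|\bm n\|_2\leq\epsilon .
\]
The SNR is $\rho\triangleq(\alpha/\epsilon)^2$, and we abbreviate $\gamma\triangleq P\rho$. As in \cite{source}, the array is interpolated to $\U_N\supseteq\D$ by solving
\begin{equation}
\underset{\bm t\in\mathbb C^N}{\text{minimize}}\ \rank\mathcal T(\bm t)\quad\text{s.t.}\quad\|\bm y-\bm t_\D\|_2\leq\epsilon,\quad\mathcal T(\bm t)\succeq0,\tag{P1}\label{p}
\end{equation}
where $\bm t_\D$ collects the entries of $\bm t$ at the sensor positions.

The true scene is feasible, so a solution has rank at most $K<N$. By Carath\'eodory's Vandermonde decomposition, it can be written uniquely as $\hat{\bm t}=\sum_l\hat\alpha_l\bm a_{\U_N}(\hat\theta_l)$ with $\hat\alpha_l>0$ and as many terms as its rank. Its \emph{angular error} is
\[
\Delta\triangleq\max_k\min_l\min_{i\in\Z}|\sin\hat\theta_l-\sin\theta_k+2i|,
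\]
with $\Delta\triangleq1$ if $\hat{\bm t}=\bm0$. For $K=1$ this is the wrap-around distance used in \cite{source}. If the sources are more than $2\Delta$ apart in that distance, the estimates match them one to one. Let $\Delta^{(K)}_\D$ be the supremum of $\Delta$ over all scenes, noise vectors and solutions. It does not depend on $N$, because \eqref{p} selects the positive fits to $\bm y$ with the fewest terms.

Put $u_k\triangleq\frac12\sin\theta_k$ and $\hat u_l\triangleq\frac12\sin\hat\theta_l$. The interpolation error is a $2K$-term sum that is small on the array:
\begin{equation}
f(d)\triangleq\sum_k\alpha_k\chi(du_k)-\sum_l\hat\alpha_l\chi(d\hat u_l),\qquad \rms_\D(f)\leq\frac{2\epsilon}{\sqrt P}=\frac{2\alpha}{\sqrt\gamma}.\label{eq:f}
\end{equation}

\begin{proposition}[From interpolation error to angular error]\label{prop:angle}
Let $N\geq1$ be any integer. If the sum in \eqref{eq:f} satisfies $\|f\|_N<2^{-K}\alpha$, then $\Delta\leq K/N$.
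\end{proposition}
\begin{proof}
Since $\lfloor x\rfloor\geq x/2$ for $x\geq 1$, every $u\notin\Z$ satisfies
\begin{equation}
\tn{t u}\geq\tfrac14\quad\text{for}\quad t=\lfloor 1/(2\tn u)\rfloor.\label{eq:t}
\end{equation}
Suppose $\Delta>K/N$. Then some $u_k$ has $\tn{u_k-\hat u_l}>K/(2N)$ for all $l$. Let $t_l<N/K$ be given by \eqref{eq:t} for $u_k-\hat u_l$, and put
\[
q(u)\triangleq\prod_l\bigl(1-\cos 2\pi t_l(u-\hat u_l)\bigr)=\sum_{|d|<N}q_d\chi(du).
\]
Then $q\geq0$, $q(u_k)\geq1$, $q(\hat u_l)=0$ and $\sum_d|q_d|\leq2^K$. As $|f(-d)|=|f(d)|$, we get the contradiction $\alpha\leq\sum_i\alpha_iq(u_i)=\sum_dq_df(d)\leq2^K\|f\|_N$.
\end{proof}

Lower bounds will come from the usual two-point argument.

\begin{proposition}[Indistinguishable scenes]\label{prop:two}
Suppose two scenes have more than $K$ angles in total, at pairwise wrap-around distance at least $x$. If the difference $f$ of their noiseless signals has $\rms_\D(f)\leq2\alpha/\sqrt\gamma$, then $\Delta_\D^{(K)}\geq x/2$. The same bound holds for every estimator that returns at most $K$ angles.
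\end{proposition}
\begin{proof}
The midpoint of the two signals is a possible observation under both scenes. Each estimated angle is at distance less than $x/2$ from at most one of the given angles, so one of these is missed by at least $x/2$.
\end{proof}

Our central question is: \emph{how small is $\Delta_\star^{(K)}\triangleq\inf_{|\D|=P}\Delta_\D^{(K)}$, and how far from it are the ULA and the nested array?} We begin with one source, where the beampattern determines the error completely.

\section{Beampattern and exact angular error for one source}

Let $H_\D(\omega)\triangleq\sum_{d\in\D}e^{j\pi d\omega}$. The necessary condition derived in \cite{source} is $|H_\D(\Delta)|\geq(1-4/\gamma)P$. Using the real part of $H_\D$ gives a condition that is also sufficient. We may assume $\gamma>4$, since otherwise $\bm y=\frac\alpha2\bm a_\D(\theta)$ is a possible observation and gives $\hat{\bm t}=\bm 0$.

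\begin{thm}\label{thm:one}
Let $\gamma>4$, $b\triangleq\sqrt{1-4/\gamma}$ and $\beta\triangleq2b-1$. For every array,
\begin{equation}
\Delta_\D^{(1)}=\max\{\Delta\in[0,1]:\re H_\D(\Delta)\geq bP\}.\label{eq:exact}
\end{equation}
If $P=2M$ with $M\geq2$, then
\[
\Delta^{(1)}_{\U_P}\leq\frac{3.6}{P\sqrt{\gamma-4}},\qquad\text{and}\qquad
\Delta^{(1)}_{\Sn}\leq\frac{4\sqrt{3(1-\beta^2)}}{\beta^2P^2}\quad\text{if }\gamma>\frac{16}{3}.
\]
For fixed $\gamma\in(4,\frac{16}3)$, on the other hand, $\liminf_{P\to\infty}\Delta_\Sn^{(1)}\geq\frac1\pi\arccos(2b)>0$.
\end{thm}
\begin{proof}
\underline{Exact error}: As $\|\bm y\|_2\geq\alpha\sqrt P-\epsilon>\epsilon$, the solutions of \eqref{p} are exactly its feasible points of rank one. For angles $\theta_1,\hat\theta$ at wrap-around distance $\Delta$, let $h\triangleq\max(0,\re H_\D(\Delta)/P)$. Then
\[
\min_{\hat\alpha\geq0}\|\alpha_1\bm a_\D(\theta_1)-\hat\alpha\bm a_\D(\hat\theta)\|_2^2=\alpha_1^2P(1-h^2).
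\]
For a solution this is at most $4\epsilon^2=4\alpha^2P/\gamma$, which forces $h\geq b$. Conversely, if $h\geq b$, take $\alpha_1=\alpha$, $\hat\alpha=\alpha h$, and let $\bm y$ be the midpoint of the two signals. This proves \eqref{eq:exact}.

\underline{ULA}: For an integer $s\geq2$, the function $s^2\csc^2(sx)-\csc^2x=\sum_{k=1}^{s-1}\csc^2(x+k\pi/s)$ is even and convex on $|x|<\pi/s$. It is thus at least $(s^2-1)/3$ there, this being its value at $0$. Reducing an arbitrary $x$ modulo $\pi/s$ to $[-\frac\pi{2s},\frac\pi{2s}]$ does not increase $|\sin x|$, so the bound holds everywhere. Equivalently,
\begin{equation}
|H_{\U_s}(\omega)|^2\leq\frac{s^2}{1+\frac{s^2-1}{3}\sin^2\frac{\pi\omega}2}.\label{eq:kernel}
\end{equation}
If $|H_{\U_P}(\Delta)|\geq bP$, then $\Delta^2\leq\sin^2\frac{\pi\Delta}{2}\leq\frac{12}{(P^2-1)(\gamma-4)}$. The claim follows from $P^2-1\geq\frac{15}{16}P^2$.

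\underline{Nested array}: We use the two splittings of $\Sn$ from \cite{source}. Let $\gamma>16/3$, so that $\beta>0$, and suppose $|H_\Sn(\Delta)|\geq bP=(1+\beta)M$. Discarding the first $M$ sensors gives $|H_{\U_M}((M+1)\Delta)|\geq\beta M$. Discarding the last $M-1$ gives $|H_{\U_{M+1}}(\Delta)|\geq\beta M+1\geq\beta(M+1)$. Applying \eqref{eq:kernel} to the first of these inequalities,
\[
\Delta\leq\sin\frac{\pi\Delta}2=\frac{|\sin(\pi(M+1)\Delta/2)|}{|H_{\U_{M+1}}(\Delta)|}\leq\frac{\sqrt{3(1-\beta^2)}}{\beta^2(M+1)\sqrt{M^2-1}}.
\]
The upper bound follows, since $(M+1)\sqrt{M^2-1}\geq M^2$.

Finally, if $\Delta\in(0,1]$ is a multiple of $2/(M+1)$, the first $M+1$ sensors cancel and $H_\Sn(\Delta)=(M-1)e^{-j\pi\Delta}$. Such a $\Delta$ belongs to the set in \eqref{eq:exact} whenever $\cos\pi\Delta\geq2bM/(M-1)$. For $\gamma<16/3$ we have $2b<1$, and the last claim follows.
\end{proof}

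At $\rho=25/P$, Theorem~\ref{thm:one} gives $0.79/P$ and $5.6/P^2$ in place of $1.2/P$ and $8/P^2$. It also gives the asymptotically exact constants. Uniformly for bounded $x$, we have $\frac1P\re H_{\U_P}(\frac{x}{\pi P})\to\frac{\sin x}x$ and $\frac1P\re H_\Sn(\frac{4x}{\pi P^2})\to\frac12(1+\frac{\sin x}{x})$. Solving $\frac{\sin x}{x}=b$ and $\frac{\sin x}x=\beta$ shows that at this SNR $P\Delta^{(1)}_{\U_P}$ and $P^2\Delta^{(1)}_\Sn$ converge, to about $0.23$ and $1.31$ respectively.

\section{Sampling sums of exponentials with sparse arrays}

With several sources, Proposition~\ref{prop:angle} calls for an array on which a $2K$-term sum cannot be small unless it is small on all of $\U_N$. This section shows that random arrays have this property for very large $N$. Throughout, $m\triangleq2K$ and $\nu\in(0,1)$ are fixed. The letter $C$ denotes positive constants that depend only on $m$ and $\nu$ and may change from line to line.

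We use two published results. The \emph{Tur\'an--Nazarov inequality} \cite{nazarov} states that an $s$-term sum $g$, viewed as a function of a real variable, satisfies $\sup_I|g|\leq(A|I|/|E|)^{s-1}\sup_E|g|$. Here $I$ is an interval, $E\subseteq I$ has positive measure, and $A$ is an absolute constant. \emph{Landau's lemma} \cite[\S3.9]{titchmarsh} concerns a holomorphic $G$ with $|G(z)/G(z_0)|<e^X$ on $|z-z_0|\leq4$, where $X>1$. It states that $|G'(z)/G(z)-\sum_\zeta(z-\zeta)^{-1}|\leq AX$ on $|z-z_0|\leq1$, where $\zeta$ runs over the zeros in $|\zeta-z_0|\leq2$.

\begin{lemma}[Bounded frequencies]\label{lem:local}
Let $G$ solve $\prod_{i=1}^s(\frac{d}{dz}-j2\pi v_i)G=0$, where $s\leq m$ and the $v_i$ are real with $|v_i|\leq m^3+m$. Put $\|G\|_*\triangleq\max_{0\leq k<s}|G^{(k)}(0)|$. Then
\[
\|G\|_*\leq C\max_{[0,1/4]}|G|,\qquad\max_{|z|\leq6}|G(z)|\leq C\|G\|_* .
\]
If $G\not\equiv0$, then also $\int_0^1|G'/G|^\nu\,dt\leq C$.
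\end{lemma}
\begin{proof}
The entire function $G$ depends smoothly on the $v_i$ and linearly on its initial data. It vanishes on $[0,1/4]$ only if these data are zero. The first two bounds follow by compactness. Let $z_0$ maximize $|G|$ on $[0,1/4]$. By those bounds and Jensen's formula, $G$ has at most $C$ zeros within distance $2$ of $z_0$. Now apply Landau's lemma and $\int_0^1|t-\zeta|^{-\nu}dt\leq2/(1-\nu)$.
\end{proof}

An $s$-term sum can vanish at all integers outside one residue class modulo $s$. The next lemma shows that this is essentially the worst case. It is a quantitative form of the consecutive-zeros argument in \cite{donoho}.

\begin{lemma}[Large values]\label{lem:large}
There is $c=c(m,\nu)\in(0,1)$ with the following property. If $N\geq1/c$ and $s\leq m$, then every $s$-term sum $g$ satisfies $|g(d)|\geq c\|g\|_N$ for at least $\frac{1+\nu}{2s}N$ integers $d\in\U_N$.
\end{lemma}
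\begin{proof}
We may assume that the frequencies are distinct, $s\geq2$ and $\|g\|_N=1$. The frequencies leave a gap of length at least $1/s$ modulo $1$. After a common shift, we may therefore take $|u_i|\leq\frac12-\frac1{2s}$. We use these representatives to extend $g$ to the real line.

For $x\in[0,1]$, let $\sum_{k<s}p_k(x)z^k$ interpolate the principal branch of $z^x$ at the points $\chi(u_i)$. The divided differences in Newton's formula are Cauchy integrals over a fixed contour that surrounds the arc containing these points and avoids $(-\infty,0]$. Hence $|p_k(x)|\leq C$, and
\[
|g(d+x)|=\Bigl|\sum_{k<s}p_k(x)g(d+k)\Bigr|\leq C\max_{0\leq k<s}|g(d+k)|.
\]
Suppose $|g|<c$ throughout $Z$ of the $N-s+1$ windows $d+\U_s\subseteq\U_N$. Then $|g|\leq Cc$ on a subset of $[0,N]$ of measure $Z$, and the Tur\'an--Nazarov inequality gives $Z\leq AN(Cc)^{1/(s-1)}$. Each integer lies in at most $s$ windows, so at least $(N-s+1-Z)/s$ integers have $|g(d)|\geq c$. It remains to take $c$ small.
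\end{proof}

The following rounding step is what allows arbitrarily close sources and arbitrarily large amplitudes.

\begin{lemma}[Rounding]\label{lem:round}
Let $N,L\geq C$ be integers, and let $f$ be an $m$-term sum with $\|f\|_N=1$. There is an $m$-term sum $\tilde f$, with frequencies in $\Gamma\triangleq(\frac1{NL}\Z)/\Z$ and coefficients of modulus at most $L^m$, such that $\|f-\tilde f\|_N\leq C/L$.
\end{lemma}
\begin{proof}
Join indices $i,k$ when $\tn{u_i-u_k}\leq m^2/N$. It suffices to approximate the part $g$ of $f$ that belongs to one connected component $S$. Put $z_i\triangleq\chi(u_i)$. For $i\notin S$ and $k\in S$, let $p_{ik}(z)\triangleq(z^t-z_i^t)/(z_k^t-z_i^t)$, where $t\leq N/(2m^2)$ is given by \eqref{eq:t} for $u_i-u_k$. The polynomial
\[
p(z)\triangleq\prod_{i\notin S}\Bigl(1-\prod_{k\in S}(1-p_{ik}(z))\Bigr)=\sum_lp_lz^l
\]
equals $1$ at $z_k$ for $k\in S$ and $0$ at $z_i$ for $i\notin S$. Its degree is at most $N/8$, and $\sum_l|p_l|\leq C$. Thus $|g(d)|=|\sum_lp_lf(d+l)|\leq C$ for integers $0\leq d\leq N/2$.

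Fix $k\in S$ and write $g(d)=\chi(du_k)G(d/N)$, where $G$ has frequencies $|v_i|\leq m^3$. Lemma~\ref{lem:local} and Cauchy's estimate for $G'$ give $\|G\|_*\leq C+C\|G\|_*/N$, so $\|G\|_*\leq C$. Move each $v_i$ by at most $m/L$ to obtain distinct $\tilde v_i$ with $u_k+\tilde v_i/N\in\frac1{NL}\Z$. Let $\tilde G$ solve the differential equation with frequencies $\tilde v_i$ and the initial data of $G$. By smooth dependence, $|G-\tilde G|\leq C/L$ on $[0,1]$. The $\tilde v_i$ are $1/L$-separated, so inverting a Vandermonde matrix bounds the coefficients of $\tilde G$ by $CL^{m-1}\leq L^m$. Take $\chi(du_k)\tilde G(d/N)$ as the approximation of $g$.
\end{proof}

We can now state the sampling inequality. Define
\[
\kappa_K\triangleq\begin{cases}2K-1,&K\leq3,\\ e(2K-1),&K\geq4.\end{cases}
\]

\begin{proposition}[Sampling inequality]\label{prop:sampling}
There is $C_0=C_0(K,\nu)$ with the following property. Suppose that $\delta>0$ and the integers $P,N$ satisfy
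\[
\log\tfrac1\delta\geq C_0,\qquad P\geq C_0\log\tfrac1\delta,\qquad 10P^2\leq N\leq\delta^{-\nu^3(P-1)/\kappa_K}.
\]
Let $\D$ consist of $0$ and $P-1$ independent uniform points of $\U_N$. With probability at least $1/2$, we have $|\D|=P$ and
\[
\rms_\D(f)\geq\delta\|f\|_N\quad\text{for every $2K$-term sum $f$.}
\]
\end{proposition}
\begin{proof}
Put $R\triangleq P-1$ and $\lambda\triangleq\log\frac1\delta$, and call the random points $X_1,\ldots,X_R$. The constants $C$ do not depend on $C_0$, which we take as large as needed. Set
\[
L\triangleq\lceil\delta^{-2}\rceil,\quad B\triangleq L^{m+1},\quad Q_0\triangleq B^{3m+2},\quad Q_{t+1}\triangleq Q_t^m\quad(0\leq t<m^2).
\]
All of these numbers are at most $\delta^{-C}$. We measure the size of a function on the array by
\[
\Lambda(f)\triangleq\frac1R\sum_{p=1}^R\log(1+|f(X_p)|).
\]
Note that $|\Lambda(f+g)-\Lambda(f)|\leq\log(1+\|g\|_N)$.

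\smallskip
\underline{Relations between frequencies}: Let $Q\in\{Q_0,\ldots,Q_{m^2}\}$, $s\leq m$ and $\bm u\in\Gamma^s$, with $\Gamma$ as in Lemma~\ref{lem:round}. A \emph{relation} is a vector $\bm k\in\Z^s$ with
\[
\textstyle\sum_ik_i=0,\qquad\|\bm k\|_\infty\leq Q,\qquad\tn{\bm k\cdot\bm u}\leq Q/N.
\]
Let $W\subseteq\mathbb R^s$ be the orthogonal complement of the relations. It contains the all-ones vector. We call $r\triangleq\dim W-1$ the \emph{dimension} of $\bm u$.

For given $Q$ and $s$, at most $N^r\delta^{-C}$ vectors $\bm u$ with $u_1=0$ have dimension $r$. To count them, choose $s-1-r$ independent relations and their values $\bm k\cdot\bm u\in\Gamma$, in at most $(2Q+1)^{m^2}(2QL+1)^m$ ways. The relations have zero sum, so they remain independent without their first coordinate. Fix a nonsingular maximal minor of the remaining matrix, and choose the $r$ frequencies outside it in $(NL)^r$ ways. The other frequencies then solve a nonsingular integer system modulo $1$. Its number of solutions is the modulus of the determinant, which is at most $m!\,Q^m$.

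For each index $i$, the polyhedron $\{\bm w\in W:w_i=1,\ \bm w\geq0\}$ contains the all-ones vector and contains no line. Fix a vertex $\bm w=\bm w(W,i)$ that minimizes $\sum_kw_k$. The affine space $\{\bm w\in W:w_i=1\}$ has dimension $r$, so $r$ independent constraints $w_k\geq 0$ are active at this vertex. Hence
\begin{equation}
\begin{gathered}
w_i=1,\qquad 0\leq w_k\leq m\ \text{ for all }k,\\
\bm w\text{ vanishes at $r$ coordinates, no two of which agree identically on }W.
\end{gathered}\label{eq:w}
\end{equation}

\underline{Two uniform estimates}: Write $\bm{wc}$ for the entrywise product. We claim that with probability at least $3/4$, for all $Q,s,\bm u,i$ as above and all $\bm c$ with $\|\bm c\|_\infty\leq B$,
\begin{align}
\Lambda(f_{\bm{wc},\bm u})&\leq\Lambda(f_{\bm c,\bm u})+\frac{r\log N}{\nu R}+C,\label{eq:A}\\
\Lambda(f_{\bm c,\bm u})&\geq\frac\nu s\log(1+\|f_{\bm c,\bm u}\|_N)-C\qquad\text{if }r=0.\label{eq:B}
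\end{align}
A common shift of the frequencies changes neither $W$ nor the modulus of either sum. Rounding $\bm c$ to Gaussian integers changes each side by at most $C$. We may thus assume that $u_1=0$ and that $\bm c$ has Gaussian integer entries of modulus at most $2B$. For each $r$ this leaves at most $N^r\delta^{-C_1}$ cases, where $C_1=C_1(m)$.

Fix one case, and define on $(\mathbb R/\Z)^s$ the function
\[
\phi(\bm x)\triangleq\left(\frac{1+|\sum_kw_kc_k\chi(x_k)|}{1+|\sum_kc_k\chi(x_k)|}\right)^\nu .
\]
It is bounded by $CB$ and is $CB^2$-Lipschitz. Its Fej\'er mean $\phi_0$ of degree $B^3$ in each variable therefore satisfies $|\phi-\phi_0|\leq CB^{-1}\log B\leq1$. The moduli of the Fourier coefficients of $\phi_0$ sum to at most $CB^{3m+1}\leq Q$. Only frequencies $\bm k$ with zero sum occur, because $\phi$ is invariant under a common shift of its arguments.

Let $X$ be uniform on $\U_N$. If such a frequency $\bm k$ is a relation, then $\bm k\cdot\bm w=0$. If it is not, then $\tn{\bm k\cdot\bm u}>Q/N$, and summing a geometric series gives $|\E\chi(X\bm k\cdot\bm u)|\leq1/(2Q)$. It follows that $|\E\phi_0(X\bm u+t\bm w)-\E\phi_0(X\bm u)|\leq1$ for all real $t$. Consequently,
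\begin{equation}
\E\phi(X\bm u)\leq3+\E\int_0^1\phi(X\bm u+t\bm w)\,dt\leq C.\label{eq:moment}
\end{equation}
For the last step, put $G(t)\triangleq\sum_kc_k\chi(Xu_k+tw_k)$. The integrand is $1$ if $G\equiv0$. Otherwise it is at most $1+|G'/G|^\nu$, and Lemma~\ref{lem:local} applies.

By \eqref{eq:moment}, independence and Markov's inequality, $\prod_p\phi(X_p\bm u)\leq C^RN^r\delta^{-C_1-1}$ except with probability $N^{-r}\delta^{C_1+1}$. Taking logarithms, dividing by $\nu R$ and using $\lambda\leq R$ gives \eqref{eq:A}. Summed over all cases, the failure probability is at most $m\delta$.

For \eqref{eq:B}, let $g=f_{\bm c,\bm u}$. By Lemma~\ref{lem:large} and Hoeffding's inequality, $|g(X_p)|\geq c\|g\|_N$ for at least $\nu R/s$ indices $p$, except with probability $\exp(-R(1-\nu)^2/(2m^2))$. This implies \eqref{eq:B}. There are at most $\delta^{-C_1}$ cases with $r=0$, and $P\geq C_0\lambda$, so the claim follows for large $C_0$.

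The points $0,X_1,\ldots,X_R$ are distinct except with probability $P^2/(2N)\leq1/20$. From now on we fix an outcome for which they are distinct and \eqref{eq:A} and \eqref{eq:B} hold.

\smallskip
\underline{Grouping the terms}: Suppose, for a contradiction, that $\|f\|_N=1$ and $\rms_\D(f)<\delta$. Take $\tilde f=f_{\bm c,\bm u}$ from Lemma~\ref{lem:round}, so that $\|f-\tilde f\|_N\leq\delta$. Then $\|\tilde f\|_N\geq\frac12$ and $\frac1R\sum_p|\tilde f(X_p)|\leq3\delta$.

For each $Q$, form a graph on $\{1,\ldots,m\}$ by joining $i$ and $k$ if $\tn{q(u_i-u_k)}\leq Q/N$ for some integer $1\leq q\leq Q$. These graphs increase with $Q$ and have fewer than $m^2$ edges. We can therefore fix $Q=Q_t$ whose graph equals that of $Q^m$. Call its connected components \emph{groups}. If $S$ is a union of groups, the subvector $\bm u_S$ and its space $W$ have two properties.
\begin{enumerate}
\item[(a)] Every vector in $W$ is constant on each group. Indeed, each edge supplies a relation whose only nonzero entries are $q$ and $-q$.
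\item[(b)] If $\bm u_S$ has dimension $0$, then $S$ is a single group. To see this, let $s=|S|\geq2$ and fix $i\in S$. Deleting coordinate $i$ from $s-1$ independent relations gives a nonsingular integer matrix $\bm A$. Each entry of $\bm A(u_k-u_i)_{k\in S\setminus\{i\}}$ is within $Q/N$ of an integer. Multiplying by the adjugate of $\bm A$ gives $\tn{q(u_k-u_i)}\leq(s-1)!\,Q^{s-1}/N\leq Q^m/N$, with $q=|\det\bm A|\leq Q^m$. So $i$ is joined to every other element of $S$.
\end{enumerate}
Split $\tilde f=g_1+\cdots+g_J$ by groups, ordered so that $\|g_1\|_N\geq\cdots\geq\|g_J\|_N$. Let $s_l$ be the size of group $l$, so that $\sum_ls_l=m$. Put
\[
h_l\triangleq\log\max(1,\|g_l\|_N/\delta),\qquad h_{J+1}\triangleq0,\qquad\xi\triangleq\frac{\log N}{\nu^2R}\leq\frac{\nu\lambda}{\kappa_K}.
\]

\underline{Removing groups}: We show that
\begin{equation}
h_l-h_{k+1}\leq s_l(k-1)\xi+C\qquad(1\leq l\leq k\leq J).\label{eq:block}
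\end{equation}
Let $\tau\triangleq\delta e^{h_{k+1}}$ and start from $F\triangleq(g_1+\cdots+g_k)/\tau$. We have $\tau\geq\delta$, and each omitted group has norm at most $\tau$. Hence $\Lambda(F)\leq\log(4+m)$ by concavity.

Fix an index $i$ in group $l$. As long as the current frequency vector has dimension $r\geq1$, multiply the coefficients by its vector $\bm w(W,i)$ and delete the indices where $\bm w$ vanishes. By (a) and \eqref{eq:w}, this step leaves group $l$ unchanged and deletes only whole groups, at least $r$ of them. The dimensions met along the way thus sum to at most $k-1$. All coefficients stay below $m^mL^m/\delta\leq B$, so \eqref{eq:A} applies at every step. By (b), the process ends at $g_l/\tau$, with dimension $0$. Using \eqref{eq:B} at the end,
\[
\frac\nu{s_l}\log\Bigl(1+\frac{\|g_l\|_N}\tau\Bigr)-C\leq\Lambda(g_l/\tau)\leq\frac{(k-1)\log N}{\nu R}+C.
\]
The logarithm on the left is at least $h_l-h_{k+1}$, which proves \eqref{eq:block}.

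\smallskip
\underline{Adding the bounds}: Assign the cost $s_l(k-1)$ to the interval $\{l,\ldots,k\}$. It suffices to partition $\{1,\ldots,J\}$ into intervals of total cost at most $\kappa_K$. Indeed, $\|g_1\|_N\geq1/(2m)$, so summing \eqref{eq:block} then gives
\[
\lambda-\log(2m)\leq h_1\leq\kappa_K\xi+C\leq\nu\lambda+C,
\]
which is false for large $C_0$.

First let $m\in\{2,4,6\}$. If $J=1$ the cost is zero. Otherwise, the cheaper of the partitions $\{1,\ldots,J\}$ and $\{1\},\{2,\ldots,J\}$ costs $\min(s_1,s_2)(J-1)$. This is at most $m-1$ if $J=2$ or $\min(s_1,s_2)=1$. In the remaining cases $m=6$ and $\min(s_1,s_2)=2$. Then either $J=3$ and the cost is $4$, or the sizes are $(2,2,1,1)$ and the partition $\{1,2\},\{3,4\}$ costs $2+3=5$.

For general $m$ we use randomly shifted geometric thresholds, a standard device in online algorithms \cite{chrobak}. Let $\sigma_i\triangleq\min(s_1,\ldots,s_i)$, and draw $x$ uniformly from $[0,1)$. For $T\in\{e^{x+t}:t\in\Z\}$, the nonempty sets $\{i:T/e<\sigma_i\leq T\}$ partition $\{1,\ldots,J\}$ into intervals. The first index $l$ of such an interval has $s_l=\sigma_l\leq T$. The interval therefore costs at most $T\cdot|\{i\geq2:T<e\sigma_i\}|$. The expected total cost is at most
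\[
\sum_{i\geq2}\E\sum_{T<e\sigma_i}T=\sum_{i\geq2}\int_{-\infty}^{1+\log\sigma_i}e^y\,dy=e\sum_{i\geq2}\sigma_i\leq e(m-1).
\]
Some value of $x$ thus gives the required partition.
\end{proof}

Proposition~\ref{prop:sampling} does not use positivity. For complex amplitudes, it shows that every $K$-term fit within $\epsilon$ of $\bm y$ predicts each entry of the virtual array $\U_N$ to within $2\epsilon/(\delta\sqrt P)$.

\section{Analytical bounds on angular error for multiple sources}

We first return to the ULA and the nested array.

\begin{thm}\label{thm:nested}
For each $K\geq2$ there is $C_K$ such that, if $\gamma\geq C_K$ and $P=2M\geq C_K$, then
\[
\frac1{2\pi P\sqrt\gamma}\leq\Delta_\D^{(K)}\leq\frac{2K}P\qquad\text{for }\D\in\{\U_P,\Sn\}.
\]
\end{thm}
\begin{proof}
\underline{Upper bound}: Both arrays contain $\U_M$. By Lemma~\ref{lem:large} with $\nu=\frac12$, the sum in \eqref{eq:f} satisfies $\|f\|_M\leq C\rms_{\U_M}(f)\leq C\alpha/\sqrt\gamma$. For large $\gamma$, Proposition~\ref{prop:angle} gives $\Delta\leq K/M$.

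\underline{Lower bound}: Let $x\triangleq1/(\pi P\sqrt\gamma)$ and $\omega_0\triangleq\frac{2}{M+1}\lfloor\frac{M+1}2\rfloor$, so that $0\leq1-\omega_0\leq\frac1{M+1}$. Consider the two scenes with amplitudes $\alpha$ whose sines are $\{0,\omega_0\}$ and $\{x,\omega_0+x\}$ modulo $2$. These four values are at least $x$ apart, and the signals differ by
\[
f(d)=\alpha(1+e^{j\pi d\omega_0})(1-e^{j\pi dx}).
\]
For $0\leq d<P$ we have $|f(d)|\leq2\pi\alpha Px$. Every other sensor of $\Sn$ has $d\equiv-1\pmod{M+1}$ and $d<M(M+1)$. At such a sensor, $|1+e^{j\pi d\omega_0}|=|1+e^{-j\pi\omega_0}|\leq\frac\pi{M+1}$, so $|f(d)|\leq\pi^2\alpha Mx\leq2\pi\alpha Px$. Since $2\pi\alpha Px=2\alpha/\sqrt\gamma$, Proposition~\ref{prop:two} applies.
\end{proof}

Thus the $1/P^2$ law of \cite{source} does not survive a second source. The cause is not close spacing: the two sources above are far apart, and they nearly cancel on the outer subarray. Other geometries avoid this effect, and do much better than $1/P^2$.

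\begin{thm}\label{thm:main}
Let $K\geq1$.
\begin{enumerate}
\item[(i)] For all $P>K$ and $\gamma>0$,
\[
\Delta_\star^{(K)}\geq\frac1{2K}\left\lceil2\pi(\gamma/4)^{1/(4K-2)}\right\rceil^{-(P-1)}.
\]
The same bound holds for every estimator that returns at most $K$ angles.
\item[(ii)] For each $\eta\in(0,1)$ there is $C_{K,\eta}$ such that, if $\gamma\geq C_{K,\eta}$ and $P\geq C_{K,\eta}\log\gamma$, then
\[
\Delta_\star^{(K)}\leq\gamma^{-(1-\eta)P/(2\kappa_K)}.
\]
\end{enumerate}
In particular, for $K\leq3$ we have $\Delta_\star^{(K)}=\gamma^{-(1+o(1))P/(4K-2)}$ as $\gamma\to\infty$ and $P/\log\gamma\to\infty$.
\end{thm}
\begin{proof}
\underline{Lower bound}: We combine Dirichlet's pigeonhole argument with the finite-difference example familiar from super-resolution \cite{demanet,batenkov}. Fix $\D$, let $I$ be the ceiling in (i), and put $T\triangleq I^{P-1}$. Divide $(\mathbb R/\Z)^{P-1}$ into $T$ cubes of side $1/I$. Two of the $T+1$ points $\frac l{2KT}(d_2,\ldots,d_P)$, $0\leq l\leq T$, lie in the same cube. Taking their difference gives $u\in[\frac1{2KT},\frac1{2K}]$ with $\tn{du}\leq1/I$ for all $d\in\D$. Hence
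\[
f(d)\triangleq\alpha(1-\chi(du))^{2K-1}\quad\text{satisfies}\quad|f(d)|\leq\alpha(2\pi/I)^{2K-1}\leq2\alpha/\sqrt\gamma\quad(d\in\D).
\]
The even and the odd terms of the binomial expansion form two scenes, each with $K$ sources of amplitude at least $\alpha$. Their frequencies $0,u,\ldots,(2K-1)u$ are at least $u$ apart modulo $1$, so the angles are at wrap-around distance at least $2u$. Proposition~\ref{prop:two} gives an error of at least $u\geq1/(2KT)$.

\underline{Upper bound}: Choose $\nu\in(0,1)$ with $\nu^3>1-\eta$, and set
\[
\delta\triangleq2^{K+2}/\sqrt\gamma,\qquad N\triangleq\lfloor\delta^{-\nu^3(P-1)/\kappa_K}\rfloor .
\]
For large $C_{K,\eta}$ the hypotheses of Proposition~\ref{prop:sampling} hold. Let $\D$ be an array that it provides. For every scene, noise vector and solution of \eqref{p}, the sum in \eqref{eq:f} satisfies
\[
\|f\|_N\leq\frac{2\alpha}{\delta\sqrt\gamma}=2^{-K-1}\alpha .
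\]
Proposition~\ref{prop:angle} gives $\Delta_\D^{(K)}\leq K/N$. Since $\nu^3>1-\eta$, this is at most $\gamma^{-(1-\eta)P/(2\kappa_K)}$ once $C_{K,\eta}$ is large enough.
\end{proof}

Theorem~\ref{thm:main} has a simple reading. A contiguous aperture gains the super-resolution factor $\gamma^{1/(4K-2)}$ once. For $K\leq3$, the best sparse array gains essentially this factor \emph{for every sensor}. The same proof gives an array inside $\U_N$ with error at most $K/N$ for every $N$ between $10P^2$ and the value used above. In particular, an aperture of order $P^2$ suffices to restore the $1/P^2$ law for $K$ sources. Smaller errors do need larger apertures, since Proposition~\ref{prop:two} applied to two nearby single sources gives $\Delta_\D^{(K)}\geq\Delta_\D^{(1)}\geq1/(\pi d_P\sqrt\gamma)$ for $\gamma\geq1$.

\section{Conclusions}

For one source, the real part of the beamformer determines the worst-case error of Toeplitz completion exactly, and the nested array has a sharp SNR threshold at $\rho=16/(3P)$. For several sources, the nested array has the same $1/P$ scaling as the ULA, whereas the best arrays reach $(P\rho)^{-\Theta(P/K)}$ in the regime of Theorem~\ref{thm:main}. We found the leading constant of this exponent for $K\leq3$. For $K\geq4$ our bounds differ by a factor $e$, and we have not closed this gap. The upper bound uses a random array, needs $P\rho$ above an unspecified constant depending on $K$, and concerns exact solutions of the nonconvex problem \eqref{p}. Explicit arrays and efficient algorithms with the same exponent remain to be found.

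\end{document}
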